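# CAUSAL STRUCTURE SHIFTS FROM LOGARITHMICALLY MANY SAMPLES PER ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge of a causal graph may be present in some environments and absent in others. Deciding this in each environment takes on the order of $\gamma^{-2}$ samples per environment for an effect of size $\gamma$. We ask how many are needed when environments are numerous and the target is how often the edge is absent. We consider nonlinear additive noise models that share a causal order, while their graphs, structural functions and noise distributions vary with arbitrary dependence. We prove that $\Theta(\log(1/\gamma))$ samples per environment are necessary and sufficient. When the distribution of the candidate parents does not vary, the threshold is $\log_2(1/\gamma)+O(\log\log(1/\gamma))$. The upper bound rests on unbiased estimators of exponentially many powers of a causal effect, valid whatever the noise distribution. The lower bound constructs two populations with identical data distributions, in which an edge is almost always absent and almost always present, respectively. A single kink in the noise density removes the dependence on $\gamma$. The number of environments required is exponential in $1/\gamma$ in general and polynomial with a kink.

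## 1 INTRODUCTION AND RELATED WORK

Many datasets contain a large number of environments and few observations from each. Examples are cohorts with a handful of visits per patient and screens with a handful of cells per condition. A direct influence may operate in some environments and be switched off in the rest. Anonymous (2026) calls this a *causal structure shift* and proves that such shifts are identifiable in additive noise models (ANMs) with a common order, given the full distribution of every environment. That paper's algorithm, STORM, tests each edge in each environment and compares the outcomes. Its authors note that a weak edge missed in one environment then looks like a shift, and they leave the required sample sizes open. We determine how many samples per environment are needed to distinguish an edge that is often absent from one that is merely weak.

DCI (Wang et al., 2018) and iSCAN (Chen et al., 2023) also compare well-sampled environments, and Chang & Taskin (2026) pool datasets to learn a shared order. Guo et al. (2023) need only two samples per environment, but assume one graph with independently drawn mechanisms. For general mixtures, $2K-1$ samples per group identify $K$ components (Vandermeulen & Scott, 2019), which gives no bound when all environments differ.

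The closest results concern distributions of effects. In short panels, Arellano & Bonhomme (2012) identify the distribution of linear coefficients when the errors are conditionally independent of them. Chernozhukov et al. (2015) identify average and quantile effects from units whose regressors repeat, a device that we also use. Jin (2008) estimates the fraction of zero effects under Gaussian noise. For populations of coins, $n$ flips per coin resolve the distribution of biases to scale $1/n$ and no finer (Tian et al., 2017). We show that additive noise gives a resolution exponentially small in $n$, even when its distribution is unknown, differs between environments, and depends on the effect.

**Contributions.** We introduce MIST, **M**oments from **I**nterchanged **S**amples for s**T**ructure shifts, and use it to establish the following results.

- **Identifiability Guarantees (§3.2).** The frequency with which an edge is absent is determined, to any fixed accuracy, by $O(\log(1/\gamma))$ samples per environment (Theorem 1).
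- **A Matching Lower Bound (§3.2).** With $\log_2(1/\gamma)-O(\log\log(1/\gamma))$ samples, even infinitely many environments can leave that frequency almost entirely undetermined (Theorem 2).
- **The Role of Kinks (§3.2).** If the noise density has a single kink, the number of samples need not depend on $\gamma$ (Theorem 3).
- **Estimation with Permutation Scores (§3.3).** We determine exactly which powers of an effect have unbiased estimators (Lemma 1), and we bound the number of environments from both sides (Proposition 1).

## 2 PROBLEM SETUP

**Notations.** Let $[n]=\{1,\dots,n\}$ and $V=[d]$. For a signed measure, $\|\cdot\|$ is the sum of the masses of its positive and negative parts. The letters $c,C$ denote positive constants that may change between occurrences.

**Causal models across environments.** An environment $e$ is drawn from a *population* $\mathsf P$, with expectation $\mathsf E$. It carries a causally minimal ANM, measurable in $e$,

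$$X_j=f_j^e(X_{\mathrm{pa}_e(j)})+N_j^e,\qquad j\in V,$$

whose noises are independent and centered, with densities $q_j^e$. We write $P^e$ and $\mathbb E_e$ for its distribution and expectation. We observe $n$ i.i.d. samples from each of $E$ independent environments. The data from one environment have distribution

$$Q_n=\mathsf E\big[(P^e)^{\otimes n}\big],$$

and $Q_n$ is all that can be learned as $E\to\infty$. The *union graph* $G_\cup$ contains the edges present with positive probability. We write $A_j$ for the parent set of $j$ in $G_\cup$.

**Definition 1** (Absence rate)**.** *The absence rate of $k\to j$ is $\alpha_{kj}=\mathsf P(k\notin\mathrm{pa}_e(j))$.*

For two independent environments, the shift set $\mathrm{pa}_{e_1}(j)\triangle\mathrm{pa}_{e_2}(j)$ contains $k$ with probability $2\alpha_{kj}(1-\alpha_{kj})$. The joint law of the indicators of the edges into $j$ gives the whole distribution of this set.

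Our first assumption is the model of Anonymous (2026) with uniform bounds. Fix constants $B\ge5$, $\kappa\ge1$ and $\eta\in(0,1/20]$.

**Assumption 1** (Regularity)**.** *The graph $G_\cup$ is acyclic. Each $f_j^e$ is $C^1$ with $|f_j^e|\le1$. Each $q_j^e$ is positive, log-concave and $C^1$ off a finite set, with supremum and variance at most $B$. For every edge $k\to j$ of $G_\cup$, the following event has positive probability: the edge is present, and either $\log q_k^e$ has a kink or $-\log q_k^e(y)/|y|\to\infty$ in some direction.*

**Assumption 2** (Overlap)**.** *Let $w_j^e$ be the density of $X_{A_j}$ and $\bar w_j=\mathsf Ew_j^e$. Then $\kappa^{-1}\le w_j^e/\bar w_j\le\kappa$ on $[-1,1]^{A_j}$.*

To measure effects, fix for each $(k,j)$ a reference distribution $\lambda_{kj}$ on pairs $x,x'\in[-1,1]^d$ that differ only in coordinate $k$. A single pair is allowed. The *contrast* is $D=f_j^e(x)-f_j^e(x')$.

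**Assumption 3** (Effect size)**.** *For every $(k,j)$, $(\mathsf P\otimes\lambda_{kj})\big(k\in\mathrm{pa}_e(j),\ |D|<\gamma\big)\le\eta$.*

For $\gamma\in(0,1/2]$, let $\mathcal C(\gamma)$ be the class of populations satisfying these three assumptions. The graph, functions and noise densities may depend on one another arbitrarily.

## 3 PROPOSED METHOD: MIST

### 3.1 Overview of Methodology

**Replacing decisions by unbiased scores.** With few samples, no reliable decision about an edge is possible in a single environment. We instead construct a score whose *expectation* is near one when the edge is absent and near zero when it is present. Averaging over environments then gives the absence rate. The expectation we use is a polynomial $p(D)$ of degree about $1/\gamma$, peaked at zero.

**Interchanging samples.** Suppose that some samples have parent value $x$ and the others have parent value $x'$. Take a weighted sum of their responses and permute the weights. The coefficient of $D$ changes, but the distribution of the noise term does not. Exponentially many coefficients arise in this way, and interpolation in the coefficient isolates exponentially many powers of $D$.

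**Removing selection.** Conditioning on parent values favors environments in which those values are likely. A second polynomial, applied to the parent density, cancels this preference.

### 3.2 Identifiability Guarantees

**Identifiability of absence rates.** Let $\ell$ and $m$ be the least integers such that

$$\binom{2\ell}{\ell}>\frac{6}{\gamma\sqrt\eta},\qquad \Pr\{\mathrm{Bin}(m,\kappa^{-2})\ge\ell\}\ge1-\eta,$$

and put $n_0=\max\{8,2m\}$.

**Theorem 1** (Logarithmically many samples suffice)**.** *If two populations in $\mathcal C(\gamma)$ have the same $Q_{n_0}$, their absence rates differ by at most $6\eta$ for every edge. If they have the same $Q_{rn_0}$, their joint laws of any $r$ edge indicators are within total variation distance $6r\eta$.*

As $\gamma\to0$, we have $2\ell=\log_2(1/\gamma)+O(\log\log(1/\gamma))$. The law of large numbers gives $m=(\kappa^2+o(1))\ell$, and $m=\ell$ when $\kappa=1$.

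**Necessity.** The logarithm and its base are already forced by two variables.

**Theorem 2** (Logarithmically many samples are necessary)**.** *Let $d=2$, and let $\lambda_{12}$ compare $x_1=1$ with $x_1'=-1$. There is an absolute constant $c>0$ such that, whenever*

$$\gamma\le c\,(\eta/n)^{13}\,2^{-n},$$

*two finitely supported populations $\mathsf P_0,\mathsf P_1\in\mathcal C(\gamma)$ have the same $Q_n$, although $\alpha_{12}\ge1-\eta$ under $\mathsf P_0$ and $\alpha_{12}\le\eta$ under $\mathsf P_1$. In every environment, $X_1$ is standard Gaussian, all functions and densities are smooth, and $f_2^e$ is $1$-Lipschitz.*

*Proof sketch.* Split the effect into $2^n$ additive shares, one for each subset of the samples, and subtract each share from the noise of its own subset. If the structural function is a step, the samples beyond the step form one such subset, so one share cancels from the data. We construct shares whose sum is almost always zero under one law and almost never zero under another, although the laws agree once any share is removed. A second construction replaces the step by a smooth staircase. A third turns the dependent noise into i.i.d. log-concave noise. Each costs only a polynomial factor in $n$. The full proof is in Appendix B.3. □

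Thus $(\mathsf P_0+\mathsf P_1)/2$, where about half of all pairs of environments exhibit a shift, is indistinguishable from $\mathsf P_1$, where at most a fraction $2\eta$ do.

**Corollary 1** (Threshold)**.** *In the setting of Theorem 2, let $n^*(\gamma)$ be the least $n$ for which $Q_n$ determines $\alpha_{12}$ to within $6\eta$ on $\mathcal C(\gamma)$. Then $n^*(\gamma)=\Theta(\log(1/\gamma))$ for every $\kappa$. For $\kappa=1$,*

$$n^*(\gamma)=\log_2(1/\gamma)+O(\log\log(1/\gamma)).$$

This follows from the two theorems because $1-2\eta>6\eta$.

**Noise with a kink.** Anonymous (2026) uses a kink in a parent's noise to orient an edge, and Manring & Huang (2026) use kinks to identify nonlinear mixtures. A kink in the *child's* noise reveals whether an effect is exactly zero. We say that node $j$ has a *single kink* if, in every environment and in the sense of distributions,

$$(q_j^e)''=-J_e\delta_{y_e}+g_e,\qquad B^{-1}\le J_e\le B,\qquad \|g_e\|_{L^2}\le B. \tag{1}$$

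Laplace noise is an example. The location $y_e$, the size $J_e$ and the remainder $g_e$ may all vary.

**Theorem 3** (A kink removes the dependence on effect size)**.** *Among populations in which $j$ has a single kink, Theorem 1 holds for edges into $j$ with $n_0=\max\{8,\,2\lceil(\kappa B)^4\log(1/\eta)\rceil\}$. If also $D\ne0$ almost surely when $k\to j$ is present, then $G_\cup$ and $Q_2$ determine exactly whether $\alpha_{kj}=0$.*

### 3.3 Estimation Procedure with Permutation Scores

**Powers of an effect.** Let $Y_r=D\,\mathbf 1\{r\le\ell\}+N_r$ for $r\in[n]$, where $0<\ell<n$. The $N_r$ are i.i.d. with an unknown distribution that has all moments and need not be centered. For each $I\subset[n]$ of size $\ell$, choose a permutation $\tau_I$ mapping $[\ell]$ onto $I$, and put

$$U_I=\sum_{r=1}^n2^{\tau_I(r)}Y_r,\qquad t_I=\sum_{i\in I}2^i.$$

For distinct sets $I_0,\dots,I_a$, define the *permutation score*

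$$H_a=\sum_{i=0}^a\frac{U_{I_i}^{\,a}}{\prod_{i'\ne i}(t_{I_i}-t_{I_{i'}})}. \tag{2}$$

**Lemma 1** (Permutation moments)**.** *(i) If $a<\binom n\ell$, then $\mathbb EH_a=D^a$ for every noise distribution. (ii) If $a\ge\binom n\ell$, then $D^a$ has no unbiased estimator, even for smooth log-concave noise.*

Two groups of ten samples therefore give 184,755 powers of $D$. For two unrelated distributions, they give only ten powers of the difference of means (cf. Halmos, 1946).

**Estimation from finite samples.** The proofs of Theorems 1 and 3 express the desired expectation as a polynomial in quantities evaluated at fixed parent values. For each environment, MIST draws a pair from $\lambda_{kj}$ and estimates each factor of this polynomial by kernel weighting, using separate samples for separate factors. It then averages over environments.

**Proposition 1** (Number of environments)**.** *Suppose that $A_j$ and $\bar w_j$ are given, and that $f_j^e$ and $w_j^e$ are $B$-Lipschitz. Consider estimating $\alpha_{kj}$ to within $4\eta$ with probability $0.9$. The following hold for small $\gamma$, with constants depending on $d,B,\kappa,\eta$ and $\bar w_j$.*

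1. *With $n_0$ as in Theorem 1, $E=\exp\{C\gamma^{-1}\log^3(1/\gamma)\}$ environments suffice.*
2. *With a single kink and $n_0$ as in Theorem 3, $E=\gamma^{-C}$ environments suffice.*
3. *In the setting of Theorem 2, if $n\le c/(\gamma\log(1/\gamma))$, every estimator needs $\log E\ge c/(\gamma\log(1/\gamma))$, even for Gaussian noise.*

## 4 CONCLUSION

The frequency of a causal structure shift can be identified long before the shift can be detected in any one environment. Additive noise reduces the required samples per environment from order $\gamma^{-2}$ to order $\log(1/\gamma)$, and this is optimal. A single kink reduces it to a constant.

**Limitations.** The results concern frequencies and do not label individual environments. They are theoretical, and without a kink the number of environments is unavoidably very large. We do not know the leading constant for $\kappa>1$. Assumption 3 requires effects to be visible on reference contrasts, and some such condition is needed: assigning one narrow bump to each bit in Lemma 4 shows that an effect hidden among $Z$ bumps can require order $\sqrt Z$ samples.

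## REFERENCES

Anonymous. Causal structure shift detection via orthogonal residual moments. Submitted to ICLR 2027, 2026.

M. Arellano and S. Bonhomme. Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 2012.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

H. Chang and F. Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639, 2026.

T. Chen, K. Bello, B. Aragam, and P. Ravikumar. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. In *NeurIPS*, 2023.

V. Chernozhukov, I. Fernández-Val, S. Hoderlein, H. Holzmann, and W. Newey. Nonparametric identification in panels using quantiles. *Journal of Econometrics*, 2015.

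S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *NeurIPS*, 2023.

P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

J. Jin. Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B*, 2008.

G. J. Kerns and G. J. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 2006.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 1967.

I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

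A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

Y. Wang, C. Squires, A. Belyaeva, and C. Uhler. Direct estimation of differences in causal graphs. In *NeurIPS*, 2018.

## APPENDIX

## A PRELIMINARIES

### A.1 Functions of Bounded Degree

Fix two populations satisfying Assumption 1. We consider functions on the union of their environments, discarding null sets. Log-concavity and the variance bound give $\mathbb E_e|X_j|^a\le(Ca)^a$ uniformly in $e$, and hence an exponential moment.

Let $\mathcal F_n$ be the smallest linear space of bounded functions of $e$ that is closed under uniformly bounded pointwise limits and contains $e\mapsto\mathbb E_eH(X^{(1)},\dots,X^{(n)})$ for every measurable $H$ of polynomial growth. We use three facts.

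**(F1)** If the populations share $Q_n$, each $T\in\mathcal F_n$ has the same mean under both. This holds for the generators and passes to limits by dominated convergence.

**(F2)** $\mathcal F_n\mathcal F_{n'}\subset\mathcal F_{n+n'}$. For generators, use disjoint samples. Then pass to limits in one factor at a time.

**(F3)** Let $j\notin S$, let $w^e$ be the density of $X_S$, and let $H$ be continuous with polynomial growth. For every $u$, the function $e\mapsto w^e(u)\,\mathbb E_e[H(X_j)\mid X_S=u]$ belongs to $\mathcal F_1$.

To prove (F3), let $X^u$ solve the structural equations with $X_S$ set to $u$. By the factorization of the joint density, the function equals

$$\mathbb E_e\Big[H(X_j^u)\prod_{k\in S}q_k^e\big(u_k-f_k^e(X^u)\big)\Big].$$

This expression is uniformly bounded and continuous in $u$. It is therefore the bounded limit, as $h\to0$, of $\mathbb E_e[K_h(X_S-u)H(X_j)]$, where $K_h$ is the uniform density on a centered cube of side $h$. The formula also shows that $w^e>0$ and that every conditional law has an exponential moment.

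### A.2 The Union Graph

We need one result of Anonymous (2026, Theorem 1). Take finitely many environments that together satisfy Assumption 1, and let $R$ be obtained from $V$ by successively deleting sinks of their union graph. Then $j$ is a sink of the union graph on $R$ if and only if $X_j-\mathbb E_e[X_j\mid X_{R\setminus j}]$ is independent of $X_{R\setminus j}$ in every environment. We use this only in the following preliminary step, which is unnecessary if $G_\cup$ is known.

**Lemma 2.** *Two populations that satisfy Assumption 1 and share $Q_8$ have the same union graph.*

*Proof.* The cited criterion holds for populations with "almost every" in place of "every". Independence at a sink is immediate. For the converse, choose for each edge one environment that qualifies under Assumption 1 and in which independence holds, and apply the criterion to this finite family.

Put $S=R\setminus j$ and $\Psi(u,t)=w^e(u)\,\mathbb E_e[\exp(\mathrm itX_j)\mid X_S=u]$. In the spirit of Kotlarski (1967), define

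$$\Xi=\Psi(u,s)\Psi(u,t)\Psi(u',s+t)\Psi(u',0)-\Psi(u',s)\Psi(u',t)\Psi(u,s+t)\Psi(u,0).$$

Residual independence makes all conditional laws translates of one another, so $\Xi\equiv0$.

Conversely, suppose $\Xi\equiv0$. The ratio $\varrho$ of the characteristic functions of the centered conditional laws at $u$ and $u'$ satisfies $\varrho(s+t)=\varrho(s)\varrho(t)$ near zero. Since $\varrho'(0)=0$, it equals one near zero. Exponential moments then force the two centered laws to agree, so the residual is independent.

By continuity, almost sure independence is thus equivalent to $\mathsf E|\Xi|^2=0$ at all rational arguments. Since $|\Xi|^2\in\mathcal F_8$, sink removal gives an order that is valid for both populations.

Now let $S$ be the set of predecessors of $j$ in this order. Lemma 1(i), whose proof below is self-contained, gives

$$w^e(u)^2w^e(u')\{f_j^e(u)-f_j^e(u')\}^2\in\mathcal F_3.$$

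By causal minimality and continuity, $k\in A_j$ exactly when this function has positive mean for some rational $u,u'$ differing only in coordinate $k$. □

## B PROOFS

### B.1 Proof of Lemma 1(i)

By exchangeability, $U_I$ has the law of $t_ID+\zeta$, where $\zeta=\sum_r2^rN_r$ does not depend on $I$. The function $t\mapsto\mathbb E(tD+\zeta)^a$ is a polynomial of degree at most $a$, and its coefficient of $t^a$ is $D^a$. The numbers $t_I$ are distinct. The expectation of (2) is the divided difference of order $a$ of this polynomial, which equals that coefficient. □

### B.2 Proof of Theorem 1

The populations have the same $G_\cup$ by Lemma 2, and the same $\bar w_j$ because they share $Q_1$. Edges outside $G_\cup$ are absent almost surely, so fix $k\in A_j$. Fix a pair $(x,x')$, with restrictions $u,u'$ to $A_j$.

*The peak polynomial.* Let $\nu$ be the least odd integer with $\nu\ge2/(\gamma\sqrt\eta)$, and let $\mathrm{Ch}_\nu$ be the Chebyshev polynomial of degree $\nu$. Put

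$$p(D)=\left(\frac{\mathrm{Ch}_\nu(D/2)}{\nu D/2}\right)^2 .$$

This is a polynomial of degree $2\nu-2\le6/(\gamma\sqrt\eta)<\binom{2\ell}\ell$, with $p(0)=1$. On $[-1,1]$ we have $|\mathrm{Ch}_\nu(y)|\le\min\{1,\nu|y|\}$. Hence $0\le p\le1$ on $[-2,2]$, and $p(D)\le\eta$ for $\gamma\le|D|\le2$.

Given $X_{A_j}=u$, the response is distributed as $f_j^e(u)+N_j^e$. By Lemma 1(i), some fixed polynomial in $\ell$ responses at $u$ and $\ell$ responses at $u'$ has mean $p(D)$. Put

$$z=\frac{w_j^e(u)}{\kappa\bar w_j(u)},\qquad z'=\frac{w_j^e(u')}{\kappa\bar w_j(u')},$$

both of which lie in $[\kappa^{-2},1]$. Expanding that polynomial into monomials and using (F2) and (F3) gives $(zz')^\ell p(D)\in\mathcal F_{2\ell}$.

*Removing the weights.* The polynomial $W(z)=\Pr\{\mathrm{Bin}(m,z)\ge\ell\}$ has degree at most $m$ and is divisible by $z^\ell$. On $[\kappa^{-2},1]$ it takes values in $[1-\eta,1]$. Since $z,z'\in\mathcal F_1$,

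$$T=W(z)W(z')\,p(D)\in\mathcal F_{2m}. \tag{3}$$

We have $0\le T\le1$. If the edge is absent, then $T\ge1-2\eta$, and if $|D|\ge\gamma$, then $T\le\eta$. By Assumption 3, the remaining case has probability at most $\eta$. Therefore

$$\int\mathsf E\,\big|T-\mathbf 1\{k\notin\mathrm{pa}_e(j)\}\big|\,d\lambda_{kj}\le3\eta \tag{4}$$

in both populations. The first claim follows from (F1).

*Several edges.* Draw a reference pair independently for each of the $r$ edges, obtaining $T_1,\dots,T_r$. Given $e$ and the pairs, draw independent Bernoulli variables with these means. For fixed pairs, the conditional probability of each outcome lies in $\mathcal F_{2mr}$. The Bernoulli vector therefore has the same law in both populations. By (4), in each population it differs from the vector of absence indicators with probability at most $3r\eta$. □

### B.3 Proof of Theorem 2

We use three lemmas. The first constructs the additive shares.

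**Lemma 3.** *Let $L\ge2$ and $0<\delta\le1/6$. For some integer $b\le C\delta^{-4}\log(L/\delta)$, there are probability measures $\sigma_0,\sigma_1$ on $\{-b,\dots,b\}^L$ that agree on every set of $L-1$ coordinates and satisfy, with $S=\sum_i\xi_i$,*

$$\sigma_0(S=0)\ge1-3\delta,\qquad\max_v\sigma_1(S=v)\le3\delta .$$

*Proof.* Choose $b$ of the stated size so that $2L(2Lb+1)\exp(-b\delta^4/4)\le\delta$. Let $\rho$ be the law of $\mathrm{Bin}(2b,1/2)-b$. Its characteristic function satisfies $\hat\rho(t)=\cos^{2b}(t/2)\le\exp(-bt^2/4)$ on $[-\pi,\pi]$. Under $\rho^{\otimes L}$, the most likely value of $S$ is zero, and its probability is $p_0\ge1/(2Lb+1)$.

Let $\chi$ equal one for $|t|\le\delta^2$, vanish for $|t|\ge2\delta+\delta^2$, and be linear in between. Its Fourier coefficients are

$$K(v)=\frac1{2\pi}\int\chi(t)\exp(\mathrm itv)\,dt=\frac{\sin(\delta v)\sin((\delta+\delta^2)v)}{\pi\delta v^2}.$$

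Thus $|K|\le\delta$. Cauchy–Schwarz and the identity $\sum_{v\in\mathbb Z}\sin^2(av)/v^2=\pi a$, valid for $0<a<\pi$, give $\sum_v|K(v)|\le1+\delta$.

Define the real signed measure

$$\sigma(\xi)=\frac1{2\pi p_0}\int_{-\pi}^{\pi}(1-\chi(t))\prod_{i=1}^L\rho(\xi_i)\{\exp(\mathrm it\xi_i)-\hat\rho(t)\}\,dt .$$

Summing over any one coordinate gives zero. The integrand vanishes for $|t|\le\delta^2$. Elsewhere, deleting all the terms $\hat\rho(t)$ changes the product of the braces by at most $(1+\hat\rho(t))^L-1\le2L\exp(-b\delta^4/4)$. Hence

$$\sigma=\rho^{\otimes L}(\,\cdot\mid S=0)-\frac{K(S)\rho^{\otimes L}}{p_0}+\sigma',\qquad\|\sigma'\|\le\delta .$$

The middle term has norm at most $1+\delta$, and norm at most $\delta$ on each set $\{S=v\}$.

Since $\sigma$ has total mass zero, its parts $\sigma^\pm$ have a common mass $M\le1+\delta$. The decomposition also gives $M\ge\sigma^+(S=0)\ge1-2\delta$ and $\sigma^-(S=v)\le2\delta$ for every $v$. Take $\sigma_0=\sigma^+/M$ and $\sigma_1=\sigma^-/M$. □

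The second lemma is the approximate-degree bound of Nisan & Szegedy (1994), in the dual form studied by Bogdanov et al. (2016). We include its short proof.

**Lemma 4.** *Let $0<\eta'<1$ and $Z\ge3n^2/\eta'$. There are probability measures $\mu_0,\mu_1$ on $\{0,1\}^Z$ that agree on every set of $n$ coordinates and satisfy $\mu_0(\{0\})-\mu_1(\{0\})\ge1-\eta'$.*

*Proof.* Let $\Delta\le1/2$ be the uniform distance from $\mathbf 1_{\{0\}}$ to the polynomials of degree at most $n$. By duality, some signed measure of norm one annihilates these polynomials and gives mass $\Delta$ to $0$. Let $\mu_0,\mu_1$ be twice its positive and negative parts. It remains to show that $1-2\Delta\le\eta'$.

Averaging a best approximant over permutations gives a univariate polynomial $g$ of degree at most $n$, with $|g-1/2|\le1$ on $\{0,\dots,Z\}$ and $g(0)-g(1)\ge1-2\Delta$. Put $G=\max_{[0,Z]}|g'|$. Then $|g-1/2|\le1+G/2$ on $[0,Z]$, and Markov's inequality gives $G\le(2n^2/Z)(1+G/2)$. Thus $1-2\Delta\le G\le2n^2/(Z-n^2)\le\eta'$. □

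Finite exchangeable laws are signed mixtures of i.i.d. laws (Kerns & Székely, 2006). The third lemma gives a representation with a small negative part and log-concave components. Let $q$ be the standard logistic density. For $\epsilon,\beta\in\mathbb R^n$, put

$$q_{\epsilon,\beta}=q+\sum_r\beta_rv_r,\qquad v_r=q(\cdot-\epsilon_r)-q .$$

**Lemma 5.** *Let $0<\eta'<1$ and $R=2n/\eta'$. There is a nonzero, finitely supported signed measure $\theta$ on $[-R,R]^n$, with total mass zero and $\|\theta\|\le\eta'$, such that for all $\epsilon,y\in\mathbb R^n$,*

$$\frac1{n!}\sum_\tau\prod_rq(y_r-\epsilon_{\tau(r)})=\int\prod_rq_{\epsilon,\beta}(y_r)\,(\delta_0+\theta)(d\beta), \tag{5}$$

*where $\tau$ ranges over permutations of $[n]$. Moreover, there is an absolute $c_0\in(0,1/2]$ with the following property. If $nR\max_r|\epsilon_r|\le c_0$ and $\beta\in[-R,R]^n$, then $q_{\epsilon,\beta}$ is a positive, smooth, log-concave density, with supremum and variance at most $5$ and mean in $[-c_0,c_0]$.*

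*Proof.* Bernstein's inequality gives $|g'(0)|\le(n/R)\max_{[-R,R]}|g|$ for polynomials of degree at most $n$. By finite-dimensional duality, there is a finitely supported $\omega$ on $[-R,R]$ with $\|\omega\|\le n/R$ and $\int t^a\,\omega(dt)=\mathbf 1\{a=1\}$ for $0\le a\le n$. Set

$$\theta=\sum_{\varnothing\ne I\subset[n]}\frac{(n-|I|)!}{n!}\bigotimes_{r\in I}\omega\bigotimes_{r\notin I}\delta_0 .$$

Then $\|\theta\|\le\sum_{a\ge1}(n/R)^a/a!\le\eta'$.

Under $\delta_0+\theta$, a monomial of degree $a\le n$ in $\beta$ integrates to $(n-a)!/n!$ if it is square-free, and to zero otherwise. Expand both sides of (5) in $q$ and the $v_r$. On either side, each assignment of $a$ distinct functions $v_r$ to $a$ of the arguments has coefficient $(n-a)!/n!$, and no other terms occur. This proves (5).

For the last claim, recall that $|(\log q)'|\le1$ and $(\log q)''=-2q$. For $|\epsilon_r|\le1$, these imply $|v_r/q|\le C|\epsilon_r|$ and $|(v_r/q)''|\le C|\epsilon_r|q$. Since $\sum_r|\beta_r\epsilon_r|\le c_0$, for small $c_0$ the ratio $G=q_{\epsilon,\beta}/q$ lies in $[1/2,3/2]$ and satisfies $|G''|\le q/2$. Hence

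$$(\log q_{\epsilon,\beta})''\le-2q+G''/G\le-q<0 .$$

The mean is $\sum_r\beta_r\epsilon_r$, the supremum is at most $3/8$, and the second moment is at most $\pi^2/2<5$. □

*Proof of Theorem 2.* Apply the three lemmas with

$$\eta'=\eta/4,\qquad Z=\lceil3n^2/\eta'\rceil,\qquad L=2^n,\qquad\delta=\eta'/(3Z).$$

Then $nR$, $Z$ and $1/\delta$ are at most $C(n/\eta)^2$, and $b\le C(n/\eta)^9$. For a small enough $c$, the hypothesis on $\gamma$ therefore gives

$$nR\cdot\gamma ZLb\le c_0. \tag{6}$$

*Step 1: random functions and offsets.* Divide $[-1,1]$ into $Z$ equal intervals. Let $h_i$ be smooth and nondecreasing, with $h_i'\le Z$, equal to zero to the left of the $i$th interval and to one to its right. Index the $L$ coordinates of Lemma 3 by the subsets $I\subset[n]$.

For $\iota\in\{0,1\}$, draw $s\sim\mu_\iota$. Given $s$, draw independent vectors $\xi_i\sim\sigma_{s_i}$ for $i\in[Z]$. This is the block composition used in work on polynomial approximation (e.g., Sherstov, 2013). Put

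$$f=\gamma\sum_{i,I}\xi_{i,I}\,h_i,\qquad\epsilon_r=-\gamma\sum_{i,I}\xi_{i,I}\,\mathbf 1\{r\in I\},$$

and let $\Lambda_\iota$ be the law of $(f,\epsilon)$. Each of $|f|$, $|f'|$ and $|\epsilon_r|$ is at most $\gamma ZLb$.

Under $\Lambda_0$, we have $f\equiv0$ with probability at least $1-\eta'-3\delta Z=1-2\eta'$.

Under $\Lambda_1$, some $s_i$ equals one with probability at least $1-\eta'$. Condition on such an $s$ and on every block except one with $s_i=1$. By Lemma 3, the integer $\sum_{i,I}\xi_{i,I}$ is then zero with probability at most $3\delta$. Hence $|f(1)-f(-1)|\ge\gamma$ with probability at least $1-2\eta'$.

*Step 2: indistinguishability.* Fix any $x_1,\dots,x_n\in\mathbb R$. Then

$$f(x_r)+\epsilon_r=\gamma\sum_{i,I}\xi_{i,I}\big(h_i(x_r)-\mathbf 1\{r\in I\}\big). \tag{7}$$

Call an interval *occupied* if its interior contains some $x_r$. At most $n$ intervals are occupied. If the $i$th is not, then $(h_i(x_r))_r$ is the indicator of a set $I$, and $\xi_{i,I}$ does not appear in (7). The law of the other coordinates of $\xi_i$ does not depend on $s_i$.

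The conditional law of the vector (7) given $s$ thus depends only on the bits of the occupied intervals. By Lemma 4, this vector has the same law under $\Lambda_0$ and $\Lambda_1$. Consequently, for all $x,y\in\mathbb R^n$,

$$\int\prod_rq\big(y_r-f(x_r)-\epsilon_r\big)\,d(\Lambda_0-\Lambda_1)=0 .$$

Average this identity over simultaneous permutations of $x$ and $y$, and apply (5). This gives

$$\iint\prod_rq_{\epsilon,\beta}\big(y_r-f(x_r)\big)\,d(\delta_0+\theta)\,d(\Lambda_0-\Lambda_1)=0. \tag{8}$$

*Step 3: the populations.* To $(f,\epsilon,\beta)$ associate the environment in which $X_1$ is standard Gaussian and $X_2=f(X_1)+N$, with $N\sim q_{\epsilon,\beta}$. Move the mean of $N$ into $f$, and include the edge exactly when $f$ is nonconstant. Define

$$\mathsf P_\iota=\frac{\Lambda_\iota\otimes(\delta_0+\theta^+)+\Lambda_{1-\iota}\otimes\theta^-}{1+\|\theta\|}.$$

These are finitely supported probability measures. Their difference is proportional to $(\Lambda_0-\Lambda_1)\otimes(\delta_0+\theta)$, so (8) shows that they have the same $Q_n$.

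By (6) and Lemma 5, Assumption 1 holds and $f$ is $1$-Lipschitz. Assumption 2 holds with $\kappa=1$. Finally, $(1-2\eta')/(1+\eta')\ge1-\eta$. Thus the edge is absent with probability at least $1-\eta$ under $\mathsf P_0$, and its contrast has size at least $\gamma$ with probability at least $1-\eta$ under $\mathsf P_1$. This gives Assumption 3 in both populations, as well as the stated absence rates. □

### B.4 Proof of Lemma 1(ii)

Let $L=\binom n\ell$, and index $\xi\in\{0,1\}^L$ by the subsets of size $\ell$. For a small $\gamma>0$, put $S=\sum_I\xi_I$, $D=\gamma S$ and $\epsilon_r=-\gamma\sum_{I\ni r}\xi_I$.

For each permutation $\tau$, the vector $(D\mathbf 1\{r\le\ell\}+\epsilon_{\tau(r)})_r$ does not involve $\xi_{\tau([\ell])}$. Summing over $\xi$ with alternating signs and using (5) gives

$$\sum_\xi(-1)^{L-S}\int\prod_rq_{\epsilon,\beta}\big(y_r-D\mathbf 1\{r\le\ell\}\big)\,d(\delta_0+\theta)=0 .$$

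This is a finite linear relation among sample densities with smooth log-concave noise. An unbiased estimator of $D^a$ would force $\sum_\xi(-1)^{L-S}S^a=0$. But this sum counts the surjections from $[a]$ onto $[L]$, so it is positive for $a\ge L$. □

### B.5 Proof of Theorem 3

Let $\phi$ be the characteristic function of $N_j^e$, and define $\Psi$ as in Appendix A.2 with $S=A_j$. Then

$$\Psi(u,t)\Psi(u',-t)=w_j^e(u)w_j^e(u')\exp(\mathrm itD)\,|\phi(t)|^2 .$$

By (1), $t^2\phi(t)=J_e\exp(\mathrm ity_e)-\hat g_e(t)$. Let $\varphi_\Omega$ be the $\mathcal N(0,\Omega^2)$ density, with $\Omega\ge1$. Plancherel's theorem gives $\int|\hat g_e|^2\varphi_\Omega\le CB^2/\Omega$. Expanding the square and applying Cauchy–Schwarz yields

$$\int t^4\Psi(u,t)\Psi(u',-t)\varphi_\Omega(t)\,dt=w_j^e(u)w_j^e(u')\Big\{J_e^2\exp(-\Omega^2D^2/2)+O(B^2\Omega^{-1/2})\Big\}. \tag{9}$$

The left side lies in $\mathcal F_2$, since it is obtained from Riemann sums by bounded limits. Letting $\Omega\to\infty$, with $z,z'$ as in Appendix B.2, we obtain

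$$T_1=zz'(J_e/B)^2\,\mathbf 1\{D=0\}\in\mathcal F_2 .$$

When $D=0$, we have $(\kappa B)^{-4}\le T_1\le1$. With $m=\lceil(\kappa B)^4\log(1/\eta)\rceil$, put $T=1-(1-T_1)^m\in\mathcal F_{2m}$. Then $T\in[1-\eta,1]$ when $D=0$, and $T=0$ otherwise. So (4) holds, and the rest of Appendix B.2 applies.

Under the additional hypothesis, $\int\mathsf ET_1\,d\lambda_{kj}>0$ if and only if $\alpha_{kj}>0$. □

### B.6 Proof of Proposition 1

*Part 1.* Let $M=\deg p$, which has order $1/\gamma$, so that $m\le C\log M$. The function (3) is a polynomial of degree at most $2m$ in the quantities $w_j^e(u)\,\mathbb E_e(f_j^e(u)+N_j^e)^a$, for $a\le M$, and their counterparts at $u'$.

The absolute values of its coefficients sum to at most $\exp(CM\log M)$. Indeed, those of $p$ sum to at most $C^M$, those of $W$ to at most $C^m$, and those of $U_I$ to at most $M^C$, while the denominators in (2) are nonzero integers. Each of the quantities above, its Lipschitz constant in $u$, and $\mathbb E_e|X_j|^{2a}$ are at most $(CM)^{2M}$.

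Form the score by replacing each factor of each monomial with $K_h(X_{A_j}-u)X_j^a$, or its counterpart at $u'$, evaluated on a separate sample. For some $\Gamma\le\exp(CM\log^2M)$, its bias for $T$ is at most $\Gamma h$ and its second moment is at most $\Gamma^2h^{-4dm}$. Take $h=\eta/(2\Gamma)$. The second moment is then at most $\exp(CM\log^3M)$, and (4) with Chebyshev's inequality proves the claim.

*Part 2.* From two samples, with responses $Y,Y'$, form

$$\frac{K_h(X_{A_j}-u)\,K_h(X'_{A_j}-u')}{\kappa^2B^2\,\bar w_j(u)\bar w_j(u')}\int t^4\exp\{\mathrm it(Y-Y')\}\varphi_\Omega(t)\,dt .$$

Take $\Omega=C_1/\gamma$ and $h=\gamma/C_1^2$. By (9) and the Lipschitz bounds, for large $C_1$ the mean of this statistic is within any prescribed constant of $zz'(J_e/B)^2\exp(-\Omega^2D^2/2)$. The latter lies in $[0,1]$, equals $T_1$ when $D=0$, and is at most $\exp(-C_1^2/2)$ when $|D|\ge\gamma$.

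Substitute independent copies of the statistic for the $m$ occurrences of $T_1$ in $1-(1-T_1)^m$. For large $C_1$, the resulting score has overall mean within $3.5\eta$ of $\alpha_{kj}$ and is bounded by $\gamma^{-C}$. Chebyshev's inequality again applies.

*Part 3.* Apply Lemma 3 with $\delta=\eta/3$, choosing $L\asymp1/(\gamma\log(1/\gamma))$ so that $\gamma Lb\le1$. Let both noises be standard Gaussian, and let $f=\gamma Sh_0$, where $h_0$ is a smooth $1$-Lipschitz step from zero to one on $[-1,1]$. Drawing $S$ under $\sigma_0$ or $\sigma_1$ gives two populations in $\mathcal C(\gamma)$, with absence rates at least $1-\eta$ and at most $\eta$.

The first $L-1$ moments of $S$ agree, because a monomial of degree below $L$ omits a coordinate. Given the parent values, the two response laws are mixtures of unit Gaussians. Their means lie on a common line through the origin, within distance $\sqrt n$ of it. Expanding in Hermite polynomials and applying Cauchy–Schwarz, as in Cai & Low (2011), bounds their squared $L^1$ distance by

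$$4\sum_{a\ge L}\frac{n^a}{a!}\le8\cdot2^{-L}\qquad\text{if }L\ge6n .$$

The data from $E$ environments are therefore at total variation distance at most $2E\,2^{-L/2}$. Since $1-2\eta>8\eta$, an estimator with the stated accuracy forces this distance to be at least $0.8$. Hence $\log E\ge cL$. □
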